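\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\NN}{\mathcal{NN}}

\title{Super-approximation of Korobov Functions by ReLU Neural Networks: A Proof by Binary Digits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the results of Li and Zhang that ReLU networks of width $W$ and depth $L$ approximate Korobov functions of order $m$ at the rate $(WL)^{-2m}$ in the $L_p$ norm and $(WL)^{-2(m-1)}$ in the $W^1_p$ norm, up to logarithmic factors. Using finite differences, we split the target into functions of few binary digits of the input, and the network stores each of them as a table. The $L_p$ bound thus needs no sparse grid interpolation, no polynomial approximation and no product network. The $W^1_p$ bound follows by integrating the same decomposition. We obtain smaller logarithmic factors than the original ones and record two necessary corrections to the original statements.
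\end{abstract}

\section{Introduction}
A basic question about deep neural networks (DNNs) with the ReLU activation $\sigma(x)=\max(x,0)$ is how their approximation error depends on the width $W$ and the depth $L$. Such a network has $O(W^2L)$ parameters, but it can store and retrieve about $W^2L^2$ bits. The mechanism is the bit extraction technique of \cite{BMM,BHLM}. It leads to the super-approximation rates for continuous, smooth and Sobolev functions in \cite{Yar18,SYZ,LSYZ,Siegel,Yang}, whose exponents are inversely proportional to the dimension.

For functions with bounded mixed derivatives, the exponent no longer depends on the dimension. Networks for such functions were built from sparse grids \cite{BG} in \cite{MD,DN}, and bit extraction was added to this approach in \cite{YL}. Li and Zhang \cite{LZ} then obtained super-approximation rates of every order, in both the $L_p$ and the $W^1_p$ norm. Our purpose is to prove their two theorems by a more elementary method.

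\subsection{Main Results}
Throughout the paper, $\Omega=[0,1]^d$, $1\le p<\infty$, and $\log=\log_2$.

\begin{definition}[Korobov space]
For an integer $m\ge1$, let
\[
\|f\|_{m,p}:=\max_{|\bm\alpha|_\infty\le m}\|D^{\bm\alpha}f\|_{L_p(\Omega)},\qquad
|f|_{m,p}:=\|D^{(m,\dots,m)}f\|_{L_p(\Omega)}.
\]
The space $X^m_p(\Omega)$ consists of the functions with $\|f\|_{m,p}<\infty$ that vanish on $\partial\Omega$.
\end{definition}

\begin{theorem}\label{th:Lp}
Let $m\ge2$ and $f\in X^m_p(\Omega)$. For all integers $W\ge32d$ and $L\ge16m$, some ReLU DNN $\phi$ of width $W$ and depth $L$ satisfies
\[
\|f-\phi\|_{L_p(\Omega)}\le C_1\|f\|_{m,p}\,(WL)^{-2m}(\log (WL))^{(2m+1)d+2m},
\]
where $C_1=2\,(2^{16}m^2d)^{2m}\big(4m(32m)^{m-1}\big)^{(2m+1)d}$.
\end{theorem}

\noindent\textbf{Sketch of proof}: If $t=\sum_a2^{-a}\xi_a$ in binary, then each term of $t^2=\sum_{a,b}2^{-a-b}\xi_a\xi_b$ involves at most two digits. Every Korobov function has a similar expansion, in which a term involves an initial block of digits and at most $m-1$ further digits of each variable. The terms are averaged finite differences of $f$, so their norms are easy to bound. We discard the small terms, round the others, and store their bits in tables.

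\begin{theorem}\label{th:W1p}
Let $m\ge2$ and $f\in X^m_p(\Omega)$. For all integers $W\ge32d$ and $L\ge16md$, some ReLU DNN $\phi$ of width $W$ and depth $L$ satisfies
\[
\|f-\phi\|_{W^1_p(\Omega)}\le C_2\|f\|_{m,p}\,(WL)^{-2(m-1)}(\log (WL))^{(2m-1)d+2m-2},
\]
where $C_2$ depends only on $m$ and $d$.
\end{theorem}

\noindent\textbf{Sketch of proof}: We expand $\partial_1\cdots\partial_df$, which has order $m-1$, and integrate once in each variable. Each term becomes a table multiplied by $d$ sawtooth functions, whose product vanishes wherever the table jumps.

\begin{remark}[Relation to the statements in \cite{LZ}]\label{re:statement}
Put $\Lambda=\log(8W)\log(8L)$. The $L_p$ and $W^1_p$ bounds in \cite{LZ} are stated for all $W,L\ge1$ and read
\[
\widetilde C_1|f|_{m,p}(WL)^{-2m}\Lambda^{2(m+2)(d+1)},\qquad
\widetilde C_2|f|_{m,p}(WL)^{-2(m-1)}\Lambda^{2(m+1)(d+1)}.
\]
Since $\log(WL)\le\Lambda$, our logarithmic factors are smaller. Our statements depart from the printed ones in two other respects, and in each the printed version is false.

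(1) Lower bounds on $W$ and $L$ are needed. Take $d=1$, $m=2$ and $f(x)=x(1-x)$. Networks of width one are monotone, so their error does not tend to zero as $L\to\infty$. Networks of depth one have at most $W+1$ linear pieces, so their errors are at least $cW^{-2}$ in $L_p$ and $cW^{-1}$ in $W^1_p$. The proofs in \cite{LZ} need such lower bounds too: their last step divides $W$ and $L$ by quantities larger than our thresholds.

(2) For $m\ge3$ the seminorm cannot be used. The function $\prod_jx_j(1-x_j)$ has $|f|_{m,p}=0$, but it is not piecewise linear.

For $m=2$ the norm equals the seminorm, and Theorem \ref{th:Lp} also yields the explicit constant $\widetilde C_1$ of \cite{LZ}; see Section \ref{sec:m2}.
\end{remark}

\subsection{Other Proofs and Sources of the Method}
The proof in \cite{LZ} treats $m=2$ and $m\ge3$ separately. It combines estimates for higher order hierarchical bases with step function, point fitting and product networks taken from the literature. Its $W^1_p$ part also uses a partition of unity and a second interpolation estimate. Yang and Fan \cite{YF} recently extended the multiscale piecewise polynomial method of \cite{Siegel,Yang} to mixed Besov spaces. For Korobov functions and sufficiently large $W,L$, their theorem gives the $L_p$ error $O((WL)^{-2m}(\log W\log L)^{(d-1)(2m+1)})$. It covers more spaces than Theorem \ref{th:Lp}, and its logarithmic factor is smaller when $W$ or $L$ is fixed.

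In those approaches the network retrieves the coefficients of a local polynomial and then evaluates it. In our proof of Theorem \ref{th:Lp} it only retrieves bits and adds them with fixed weights. We quote no result on networks or on approximation with mixed smoothness.

Several of the ideas we use are known. Lemma \ref{le:decomp} groups the Walsh series of $f$ by the $m$ leading binary positions of each frequency. It is an $L_p$ block version of Dick's decay estimate for Walsh coefficients \cite{Dick}, and we prove it with Yoshiki's dyadic differences \cite{Yoshiki}. Both come from quasi-Monte Carlo theory. Lemma \ref{le:saw} is the sawtooth construction of \cite{Tel,Yar17,LSYZ}, and Lemma \ref{le:table} is the bit extraction of \cite{BMM,BHLM,SYZ}. Lemma \ref{le:sum} combines the usual parallel and serial sums of networks with the merging argument for Kraft's inequality. The product in Section \ref{sec:W1p} is Yarotsky's \cite{Yar17}, analyzed in Sobolev norms in \cite{GKP}, and the integration step there extends the classical passage from the Haar system to the Faber system. Higher order differences also appear in \cite{Nagler}, where they compress Taylor coefficients. Our contribution is to use the digit decomposition in place of local polynomials, with a rule that shares the network among its terms (Proposition \ref{pr:select}).

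Section \ref{sec:pre} contains the network lemmas and the decomposition. Theorems \ref{th:Lp} and \ref{th:W1p} are proved in Sections \ref{sec:Lp} and \ref{sec:W1p}, and Section \ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
\begin{itemize}
\item We write $[k]=\{0,\dots,k-1\}$, $\|\cdot\|_p=\|\cdot\|_{L_p(\Omega)}$ and $\|f\|_{W^1_p}^p=\|f\|_p^p+\sum_j\|\partial_jf\|_p^p$. The letters $m,u,v$ denote positive integers, and $r$ a nonnegative integer. A Boolean function is a function with values in $\{0,1\}$.

\item $\NN(W,L)$ is the set of ReLU DNNs with $L$ hidden layers of at most $W$ neurons each and an affine output layer. It increases with $W$ and $L$. Depths add under composition, and widths add when networks run in parallel. Two neurons carry a number $y=\sigma(y)-\sigma(-y)$ through a layer, and one suffices if $y$ is bounded below.

\item For $t\in[0,1)$ we write $t=\sum_{a\ge1}2^{-a}\xi_a(t)$ in binary. We call $\xi_a(x_j)$ a \emph{digit} of $\bm x$, and $a$ its \emph{position}. Under Lebesgue measure the digits are independent fair bits. Null sets are ignored.

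\item The sawtooth functions on $[0,1]$ are $T_0(t)=t$, $T_1(t)=1-|2t-1|$ and $T_{a+1}=T_1\circ T_a$. For $a\ge1$, the function $T_a$ vanishes at the multiples of $2^{1-a}$, and
\begin{equation}\label{eq:saw}
T_a'=2^a(1-2\xi_a).
\end{equation}

\item Smooth functions are dense for the norm $\|\cdot\|_{m,p}$, by dilation and mollification. Hence the fundamental theorem of calculus may be applied up to $m$ times in each variable when $\|f\|_{m,p}<\infty$. In particular, such an $f$ is continuous on $\Omega$.
\end{itemize}

\subsection{Some Lemmas}
We first show that a Boolean function of $2r$ digits needs only width $O(u)$ and depth $O(v)$, for any factorization $2^r=uv$. We then show that these costs $2^r$ add.

\begin{lemma}\label{le:saw}
Let $uv=2^r$ and $K\le8mr$. Every linear combination of $T_0,\dots,T_K$ agrees on $[0,1]$ with a network in $\NN(3u,8mv)$.
\end{lemma}
\begin{proof}
Put $b=\log(2u)$. The functions $T_0,\dots,T_b$ are linear combinations of $\sigma(t-i2^{-b})$, $i\in[2u]$. So one layer of $2u$ neurons turns $T_a(t)$ into $T_a(t),\dots,T_{a+b}(t)$. One more neuron carries the partial sum. Since $vb\ge(1+\log v)(1+\log u)\ge r$, we reach $T_K$ within $8mv$ layers.
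\end{proof}

\begin{lemma}[Bit extraction]\label{le:table}
Every table $B:[u]\times[uv]\times[v]\to\{0,1\}$ is the restriction of a network $\mathbb R^3\to[0,1]$ in $\NN(7u,5v)$.
\end{lemma}
\begin{proof}
Let $(z_1,z_2,z_3)$ be the input. We use twice the identity
\begin{equation}\label{eq:select}
y_z=\sum_{i\in[N]}\sigma(y_i-|z-i|),\qquad z\in[N],\quad y_0,\dots,y_{N-1}\in[0,1].
\end{equation}
Define $\theta(z_1,z_2)=\sum_{k\in[v]}2^{-k-1}B(z_1,z_2,k)$. We first compute this number by \eqref{eq:select}, with $z=z_2$ and $y_i=\theta(z_1,i)$. Every function of $z_1\in[u]$, and so every $y_i$, is a linear combination of the same $u$ neurons $\sigma(z_1-k+1)$, $k\in[u]$. We carry these neurons along with $z_2$, $z_3$ and the partial sum. We treat the $uv$ terms $u$ at a time, with one layer for the absolute values and one for the summands. This takes width $3u+3$ and depth $2v$.

Next put $\theta_0=\theta(z_1,z_2)$ and, for $k\in[v]$,
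\[
b_k=\sigma(2^v\theta_k-2^{v-1}+1)-\sigma(2^v\theta_k-2^{v-1}),\qquad \theta_{k+1}=2\theta_k-b_k .
\]
As $2^v\theta_k$ is an integer, $b_k$ is the first binary digit of $\theta_k$. Thus $b_k=B(z_1,z_2,k)$, and \eqref{eq:select} with $z=z_3$ and $y_k=b_k$ gives the required entry. Each $k$ takes two layers. In the first, four neurons form $b_k$ and $|z_3-k|$, while three carry $\theta_k$, $z_3$ and the partial sum. The second forms the summand. A last layer applies $y\mapsto\sigma(y)-\sigma(y-1)$, so the total depth is $4v+1$.
\end{proof}

\begin{lemma}\label{le:boolean}
Let $\beta$ be a Boolean function of at most $2r$ digits, where the digits of $x_j$ have positions at most $k_j\le8mr$. For $uv=2^r$ and $\delta>0$, there is $\beta_\delta\in\NN(18du,13mv)$ with values in $[0,1]$ that equals $\beta$ on
\[
\Omega_\delta=\{\bm x\in\Omega:\operatorname{dist}(x_j,2^{-k_j}\mathbb Z)>\delta\text{ for all }j\}.
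\]
In particular, $\beta_\delta\to\beta$ in $L_p(\Omega)$ as $\delta\to0$.
\end{lemma}
\begin{proof}
Split the digits into three groups of sizes at most $\log u$, $\log(uv)$ and $\log v$, and read the groups as binary integers $z_1,z_2,z_3$. By \eqref{eq:saw},
\[
\xi_a(x_j)=\frac12-\frac{T_a(x_j+\delta)-T_a(x_j)}{2^{a+1}\delta}\qquad(\bm x\in\Omega_\delta,\ a\le k_j).
\]
So on $\Omega_\delta$ each $z_i$ is a constant plus a sum of $2d$ functions from Lemma \ref{le:saw}. Run these $6d$ networks in parallel and apply Lemma \ref{le:table}.
\end{proof}

\begin{lemma}[Summation]\label{le:sum}
Let $X$ be $L_p(\Omega)$ or $W^1_p(\Omega)$, and let $L_0$ be a positive integer. Suppose that $g_i$, $1\le i\le J$, lies in the $X$-closure of $\NN(21du,L_0v)$ whenever $uv=2^{r_i}$. If
\[
W\ge32d,\qquad L\ge L_0,\qquad \sum_i2^{r_i}\le\frac{WL}{128dL_0},
\]
then every linear combination of the $g_i$ lies in the $X$-closure of $\NN(W,L)$.
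\end{lemma}
\begin{proof}
Let $\mathcal F_r$ consist of the functions that, for every factorization $2^r=uv$, are limits in $X$ of functions $\phi$ for which the map $(\bm x,y)\mapsto(\bm x,y+\phi(\bm x))$ on $\Omega\times\mathbb R$ is in $\NN(32du,L_0v)$. Carrying $(\bm x,y)$ takes $d+2$ neurons, so all multiples of $g_i$ are in $\mathcal F_{r_i}$.

We have $\mathcal F_r+\mathcal F_r\subset\mathcal F_{r+1}$. Indeed, let $uv=2^{r+1}$. If $v\ge2$, compose the two networks for $(u,v/2)$. Otherwise run the two networks for $(u/2,v)$ in parallel, on $(\bm x,y)$ and $(\bm x,0)$, and add their last outputs.

Now take the largest powers of two $u\le W/(32d)$ and $v\le L/L_0$. Then $2^r:=uv\ge\sum_i2^{r_i}$, and we append zero functions with exponent $0$ until equality holds. While more than one term remains, the smallest exponent occurs at least twice, by divisibility, and we merge two such terms. In the end the whole sum lies in $\mathcal F_r$.
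\end{proof}

\subsection{Decomposition by Binary Digits}\label{sec:digits}
Fix $m,K\ge1$. Let $\mathcal S$ be the set of tuples $\bm S=(S_1,\dots,S_d)$ of subsets of $\{1,\dots,K\}$ with $|S_j|\le m$. Put $\ell_j=\min S_j$ if $|S_j|=m$, and $\ell_j=0$ otherwise. The \emph{level} and the \emph{excess} of $\bm S$ are
\[
\ell=\ell(\bm S)=\sum_j\ell_j,\qquad e=e(\bm S)=\sum_j\sum_{a\in S_j}(a-\ell_j).
\]
Thus the elements of all the $S_j$ add up to $m\ell+e$. The set $S_j$ is determined by $\ell_j\in\{0,\dots,K\}$ and its positive offsets $a-\ell_j$, of which there are at most $m-1$. Padding the list of offsets with zeros and using $\sum_{k\ge0}2^{-k/(8m)}\le16m$, we get
\begin{equation}\label{eq:count}
\sum_{\bm S\in\mathcal S}2^{-e/(8m)}\le\big((K+1)(16m)^{m-1}\big)^d .
\end{equation}

Let $\tau_{j,a}f$ be $f$ composed with the measure-preserving map that flips the digit $\xi_a(x_j)$. Put
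\[
A_{j,a}=\tfrac12(I+\tau_{j,a}),\qquad \Delta_{j,a}=\tfrac12(I-\tau_{j,a})\qquad(1\le a\le K),
\]
and let $E$ be averaging over the dyadic cubes of side $2^{-K}$. All these operators commute and are contractions on $L_p(\Omega)$. Define
\begin{equation}\label{eq:fS}
f_{\bm S}=\prod_{j=1}^d\Big(\prod_{a\in S_j}\Delta_{j,a}\prod_{\ell_j<a\le K,\ a\notin S_j}A_{j,a}\Big)Ef .
\end{equation}

\begin{lemma}\label{le:decomp}
Let $\|f\|_{m,p}\le1$. Then:
\begin{enumerate}
\item[(1)] $\|f-\sum_{\bm S\in\mathcal S}f_{\bm S}\|_p\le d2^{-K}$.
\item[(2)] $f_{\bm S}$ depends only on the digits $\xi_a(x_j)$ with $a\le\ell_j$ or $a\in S_j$. There are at most $\ell+(m-1)d$ of them.
\item[(3)] $\|f_{\bm S}\|_p\le2^{-m\ell-e}$ and $\|f_{\bm S}\|_\infty\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) For each $j$, expand $I=\prod_{a=1}^K(A_{j,a}+\Delta_{j,a})$ one factor at a time, from $a=K$ downwards. Stop expanding a term as soon as it contains $m$ factors $\Delta_{j,a}$. The resulting terms are exactly the operators in parentheses in \eqref{eq:fS}. Hence $\sum_{\bm S}f_{\bm S}=Ef$. A function $w$ on an interval differs from its mean by at most $\int|w'|$. Using this and H\"older's inequality in each variable gives $\|f-Ef\|_p\le2^{-K}\sum_j\|\partial_jf\|_p$.

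(2) The operator $E$ removes the dependence on positions beyond $K$, and $A_{j,a}$ removes the dependence on $\xi_a(x_j)$.

(3) Let $\alpha_j=|S_j|$, $k=\sum_j\alpha_j$ and $G=\prod_j\prod_{a\in S_j}\Delta_{j,a}f$. Let $U\subset\Omega$ be the set where the $k$ digits $\xi_a(x_j)$, $a\in S_j$, are all zero. On $U$, flipping such a digit adds $2^{-a}$ to $x_j$, so $G$ is an ordinary mixed difference:
\[
G(\bm x)=(-2)^{-k}\int_R D^{\bm\alpha}f\Big(x_1+\sum_{a\in S_1}t_{1,a},\ \dots,\ x_d+\sum_{a\in S_d}t_{d,a}\Big)\,d\bm t,\qquad R=\prod_j\prod_{a\in S_j}[0,2^{-a}].
\]
Each of the $k$ flips only changes the sign of $G$. By Minkowski's inequality,
\[
\|f_{\bm S}\|_p\le\|G\|_p=2^{k/p}\|G\|_{L_p(U)}\le|R|\,\|D^{\bm\alpha}f\|_p\le2^{-m\ell-e}.
\]
Finally, $f_{\bm S}$ depends on at most $\sum_j\max(S_j\cup\{0\})\le m\ell+e$ digits. It therefore takes each of its values on a set of measure at least $2^{-m\ell-e}$, and $\|f_{\bm S}\|_\infty\le2^{m\ell+e}\|f_{\bm S}\|_1\le1$.
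\end{proof}

\section{Approximation by ReLU DNN in $L_p$ Norm}\label{sec:Lp}
The next proposition selects the terms to be stored and gives each a share $2^{r_{\bm S}}$ of the network. It assumes no boundary condition and allows $m=1$, as Section \ref{sec:W1p} will require.

\begin{proposition}\label{pr:select}
Let $m,n\ge1$ be integers and $\|f\|_{m,p}\le1$. Put $K=4mn$ and
\[
Z=\big((K+1)(32m)^{m-1}\big)^d,\qquad \mathcal S_*=\{\bm S\in\mathcal S:2m\ell+e\le K\}.
\]
For $\bm S\in\mathcal S_*$, let $g_{\bm S}$ be $f_{\bm S}$ rounded toward zero to a multiple of $2^{-K}$. There are integers $r_{\bm S}\ge K/(8m)$ such that $g_{\bm S}$ depends on at most $2r_{\bm S}$ digits, all of position at most $K$, and
\[
\sum_{\bm S\in\mathcal S_*}2^{r_{\bm S}}\le2Z\,2^n,\qquad
\Big\|f-\sum_{\bm S\in\mathcal S_*}g_{\bm S}\Big\|_p<2Z\,2^{-2mn}.
\]
\end{proposition}
\begin{proof}
Take
\[
r_{\bm S}=\Big\lceil n-\frac e{8m}+\frac{(m-1)d}2\Big\rceil .
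\]
For $\bm S\in\mathcal S_*$ we have $e\le K$ and $\ell\le2n-e/(2m)$. The first inequality gives $r_{\bm S}\ge n/2=K/(8m)$, and the second gives $\ell+(m-1)d\le2r_{\bm S}$. The bound on $\sum2^{r_{\bm S}}$ follows from \eqref{eq:count}.

A discarded term has norm at most $2^{-m\ell-e}\le2^{-(K+e)/2}$. A retained term has rounding error at most $2^{-K}\le2^{-(K+e)/2}$. By Lemma \ref{le:decomp}(1) and \eqref{eq:count}, the total error is at most
\[
d2^{-K}+2^{-K/2}\sum_{\bm S\in\mathcal S}2^{-e/2}\le(d+Z)2^{-2mn},
\]
and $d<2^d\le Z$.
\end{proof}

\subsection{Proof of Theorem \ref{th:Lp}}
By scaling, assume $\|f\|_{m,p}=1$. Put
\[
\lambda=\log(WL),\quad Z_*=\big(4m(32m)^{m-1}\lambda\big)^d,\quad Q=2^{15}m^2d\lambda Z_*,\quad n=\lfloor\log(WL/Q)\rfloor .
\]
The bound to be proved equals $2Z_*(2Q/(WL))^{2m}$, which exceeds $2Z_*2^{-2mn}$. If $n\le0$, then $\phi=0$ suffices. Otherwise apply Proposition \ref{pr:select}. Since $n\le\lambda-1$, we have $K+1\le4m\lambda$ and $Z\le Z_*$. It remains to show that $\sum g_{\bm S}$ is in the $L_p$-closure of $\NN(W,L)$.

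Each $g_{\bm S}$ takes values in $2^{-K}\mathbb Z\cap[-1,1]$. Writing its positive and negative parts in binary gives
\begin{equation}\label{eq:bits}
g_{\bm S}=\sum_{k=0}^K2^{-k}(\beta_{\bm S,k}^+-\beta_{\bm S,k}^-),
\end{equation}
where the $\beta^\pm_{\bm S,k}$ are Boolean functions of the same digits as $g_{\bm S}$. By Lemma \ref{le:boolean}, they satisfy the hypothesis of Lemma \ref{le:sum} with exponent $r_{\bm S}$ and $L_0=16m$. Their total cost is
\[
2(K+1)\sum_{\bm S\in\mathcal S_*}2^{r_{\bm S}}\le16m\lambda Z_*2^n\le\frac{WL}{2^{11}md}=\frac{WL}{128dL_0}.
\]
Lemma \ref{le:sum} completes the proof. \qed

\subsection{The Explicit Bound for $m=2$}\label{sec:m2}
We check the last assertion of Remark \ref{re:statement}. If $w\in W^2_p(0,1)$ vanishes at both endpoints, then $w'$ has a zero, so $\|w\|_p\le\|w'\|_p\le\|w''\|_p$. For $f\in X^2_p(\Omega)$ and $|\bm\alpha|_\infty\le2$ with $\alpha_j=0$, the tangential derivative $D^{\bm\alpha}f$ has zero trace on the faces $x_j=0$ and $x_j=1$. The inequality therefore applies to it on almost every line in direction $j$. Raising each index to $2$ in turn gives $\|f\|_{2,p}=|f|_{2,p}$.

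For $m=2$ our constant is $C_1=2^{73+45d}d^4$. That of \cite{LZ} is
\[
\widetilde C_1=(35840d^3)^4(2d)^{7d}\ge2^{46+21d}d^4,
\]
where we used $(2d)^d\ge2^{3d-2}$. Since $W,L\ge32$, we have $\Lambda\ge4\lambda$ and $\lambda\ge8$, so $\Lambda^{8d+8}\ge2^{28+25d}\lambda^{5d+4}$. Hence $C_1\lambda^{5d+4}\le\widetilde C_1\Lambda^{8d+8}$, as claimed.

\section{Approximation by ReLU DNN in $W^1_p$ Norm}\label{sec:W1p}
For $\bm a\in\{1,\dots,K\}^d$, put $|\bm a|=\sum_ja_j$ and $T_{\bm a}(\bm x)=\prod_jT_{a_j}(x_j)$. The dyadic boxes with side lengths $2^{1-a_1},\dots,2^{1-a_d}$ will be called \emph{$\bm a$-cells}. The function $T_{\bm a}$ vanishes on their boundaries. We need the following counterpart of Lemma \ref{le:boolean}.

\begin{proposition}\label{pr:hat}
There is a Lipschitz function $H_{\bm a}:\Omega\to[0,1]$, vanishing on the boundaries of the $\bm a$-cells, with the following properties.
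\begin{enumerate}
\item[(1)] $H_{\bm a}-T_{\bm a}$ and its first partial derivatives are at most $2^{|\bm a|+d-K}$ in modulus.
\item[(2)] Let $K\le8mr$, and let $\beta$ be a Boolean function of at most $2r$ digits that is constant on each $\bm a$-cell. Then $\beta H_{\bm a}$ lies in the $W^1_p$-closure of $\NN(21du,16mdv)$ whenever $uv=2^r$.
\end{enumerate}
\end{proposition}

\subsection{Proof of Theorem \ref{th:W1p}}
Assume $\|f\|_{m,p}=1$. Constants $C$ and $C'$ depend only on $m$ and $d$. Let
\[
F=\partial_1\cdots\partial_df,\qquad (VG)(\bm x)=\int_0^{x_1}\!\cdots\int_0^{x_d}G .
\]
Integration in one variable is a contraction on $L_p(\Omega)$, so $\|VG\|_{W^1_p}\le(d+1)\|G\|_p$. The integral of $F$ over a box is the alternating sum of $f$ over the vertices. As $f$ vanishes on $\partial\Omega$, it follows that $f=VF$ and that $F$ has mean zero in each variable.

Since $\|F\|_{m-1,p}\le1$, we may apply Proposition \ref{pr:select} to $F$, with $m-1$ in place of $m$ and with $n\ge1$ chosen below. Thus $K=4(m-1)n\le8mr_{\bm S}$, and
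\begin{equation}\label{eq:Verror}
\Big\|f-\sum_{\bm S\in\mathcal S_*}Vg_{\bm S}\Big\|_{W^1_p}\le2(d+1)Z\,2^{-2(m-1)n}.
\end{equation}

\textbf{Step 1} Integrate the terms.

If some $S_j$ is empty, then \eqref{eq:fS} averages $F$ over $x_j$, so $g_{\bm S}=0$. We omit these terms. For the others, put $a_j=\max S_j$. The function $F_{\bm S}$ changes sign when $\xi_{a_j}(x_j)$ is flipped, and it does not depend on later digits of $x_j$. Rounding toward zero preserves both properties. Hence
\[
g_{\bm S}=h_{\bm S}\prod_j\big(1-2\xi_{a_j}(x_j)\big),
\]
where $h_{\bm S}$ is constant on each $\bm a$-cell, depends on at most $2r_{\bm S}$ digits, and takes values in $2^{-K}\mathbb Z\cap[-1,1]$. Integrating \eqref{eq:saw} one cell at a time gives $Vg_{\bm S}=2^{-|\bm a|}h_{\bm S}T_{\bm a}$.

Put $\psi_{\bm S}=2^{-|\bm a|}h_{\bm S}H_{\bm a}$. The difference $Vg_{\bm S}-\psi_{\bm S}$ is continuous across cell boundaries, so its $W^1_p$ norm is at most $(d+1)2^{d-K}$ by Proposition \ref{pr:hat}(1). There are at most $\sum2^{r_{\bm S}}\le2Z2^n$ terms, and $n-K\le-2(m-1)n$. With \eqref{eq:Verror}, this gives
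\begin{equation}\label{eq:psierror}
\Big\|f-\sum_{\bm S}\psi_{\bm S}\Big\|_{W^1_p}<Cn^d\,2^{-2(m-1)n}.
\end{equation}

\textbf{Step 2} Assemble the network.

Expand each $h_{\bm S}$ into $2(K+1)$ Boolean functions as in \eqref{eq:bits}. By Proposition \ref{pr:hat}(2), Lemma \ref{le:sum} applies to their products with $H_{\bm a}$, with $X=W^1_p(\Omega)$ and $L_0=16md$. The total cost is at most $4(K+1)Z2^n$. So $\sum\psi_{\bm S}$ lies in the $W^1_p$-closure of $\NN(W,L)$ provided that $C'n^{d+1}2^n\le WL$, for a suitable $C'\ge1$.

Put $\lambda=\log(WL)$ and $n=\lfloor\log(WL/(C'\lambda^{d+1}))\rfloor\le\lambda$. If $n\ge1$, then \eqref{eq:psierror} gives a network with error at most
\[
C\lambda^d\big(2C'\lambda^{d+1}/(WL)\big)^{2(m-1)},
\]
which is the asserted bound. If $n\le0$, the expression in parentheses exceeds $1$. Then $\phi=0$ suffices, because $\|f\|_{W^1_p}\le d+1$. \qed

\subsection{Proof of Proposition \ref{pr:hat}}

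\textbf{Step 1} Construct $H_{\bm a}$.

Let $q=T_0-\sum_{a=1}^K4^{-a}T_a$. By \eqref{eq:saw}, $q'=2^{-K}+2\sum_{a=1}^K2^{-a}\xi_a$. So $q$ increases from $0$ to $1$, and $|q'(t)-2t|\le2^{-K}$. Consequently
\[
\pi(s,t)=q\Big(\frac{s+t}2\Big)-q\Big(\frac{|s-t|}2\Big)
\]
maps $[0,1]^2$ to $[0,1]$ and vanishes when $st=0$, and $\rho(s,t)=\pi(s,t)-st$ is $2^{-K}$-Lipschitz in each variable.

Define $P_1=t_1$ and $P_{k+1}=\pi(P_k,t_{k+1})$. Then $P_k$ vanishes when $t_1\cdots t_k=0$. The errors $R_k=P_k-t_1\cdots t_k$ satisfy
\[
R_1=0,\qquad R_{k+1}=t_{k+1}R_k+\rho(P_k,t_{k+1}).
\]
Let $\varepsilon_k$ be the largest Lipschitz constant of $R_k$ in a single variable. Then $|R_k|\le\varepsilon_k$, since $R_k=0$ at $t_1=0$. The recursion gives $\varepsilon_{k+1}\le\varepsilon_k+2^{-K}(1+\varepsilon_k)\le2\varepsilon_k+2^{-K}$, so $\varepsilon_d\le2^{d-K}$. As $T_a$ is $2^a$-Lipschitz, the function
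\[
H_{\bm a}(\bm x)=P_d\big(T_{a_1}(x_1),\dots,T_{a_d}(x_d)\big)
\]
satisfies (1). It takes values in $[0,1]$ and vanishes on the cell boundaries.

\textbf{Step 2} Multiply by $\beta$.

By Lemma \ref{le:saw}, the $d$ sawtooth functions take width $3du$ and depth $8mv$. Each of the $d-1$ applications of $\pi$ takes one layer for $s+t$ and $|s-t|$, followed by two parallel copies of $q\in\NN(3u,8mv)$, while at most $d-2$ numbers are carried. Hence $H_{\bm a}\in\NN(3du,9mdv)$.

Take $\beta_\delta$ from Lemma \ref{le:boolean} with $k_j=a_j-1$. Given $\eta>0$, choose $\delta$ so small that $H_{\bm a}\le\eta$ on $\Omega\setminus\Omega_\delta$. Then
\[
\sigma(H_{\bm a}+\beta_\delta-1-\eta)=\sigma(\beta H_{\bm a}-\eta)\qquad\text{on }\Omega .
\]
Indeed, both sides vanish outside $\Omega_\delta$, while on $\Omega_\delta$ we have $\beta_\delta=\beta\in\{0,1\}$ and $H_{\bm a}\le1$. The left side is in $\NN(21du,16mdv)$. The right side differs from the Lipschitz function $\beta H_{\bm a}$ by $\min(\beta H_{\bm a},\eta)$. This difference is at most $\eta$. Its gradient is bounded independently of $\eta$ and vanishes almost everywhere outside $\{0<\beta H_{\bm a}\le\eta\}$, a set whose measure tends to zero with $\eta$. Since $p<\infty$, letting $\eta\to0$ proves (2). \qed

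\section{Conclusion and Future Work}\label{sec:end}
Mixed smoothness makes a function close to a short sum of functions of few binary digits. Together with bit extraction, this gives the $L_p$ super-approximation rate for every order $m$, and one integration gives the $W^1_p$ rate. Our passage from tables to continuous networks uses $p<\infty$ and does not bound the weights. It would be interesting to know whether the digit decomposition can be combined with the bounded-weight constructions of \cite{Nagler}, and whether it can reach the optimal power of the logarithm.

\begin{thebibliography}{99}
\bibitem{BHLM} P.~L. Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.}, 20, 2019.

\bibitem{BMM} P.~L. Bartlett, V.~Maiorov, and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Comput.}, 10, 1998.

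\bibitem{BG} H.-J. Bungartz and M.~Griebel. Sparse grids. \emph{Acta Numer.}, 13, 2004.

\bibitem{Dick} J.~Dick. Walsh spaces containing smooth functions and quasi-Monte Carlo rules of arbitrary high order. \emph{SIAM J. Numer. Anal.}, 46, 2008.

\bibitem{DN} D.~D\~ung and V.~K. Nguyen. Deep ReLU neural networks in high-dimensional approximation. arXiv:2007.08729, 2020.

\bibitem{GKP} I.~G\"uhring, G.~Kutyniok, and P.~Petersen. Error bounds for approximations with deep ReLU neural networks in $W^{s,p}$ norms. arXiv:1902.07896, 2019.

\bibitem{LZ} Y.~Li and G.~Zhang. Some super-approximation rates of ReLU neural networks for Korobov functions. arXiv:2507.10345, 2025.

\bibitem{LSYZ} J.~Lu, Z.~Shen, H.~Yang, and S.~Zhang. Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.}, 53, 2021.

\bibitem{MD} H.~Montanelli and Q.~Du. New error bounds for deep ReLU networks using sparse grids. \emph{SIAM J. Math. Data Sci.}, 1, 2019.

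\bibitem{Nagler} T.~Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.

\bibitem{SYZ} Z.~Shen, H.~Yang, and S.~Zhang. Deep network approximation characterized by number of neurons. \emph{Commun. Comput. Phys.}, 28, 2020.

\bibitem{Siegel} J.~W. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. \emph{J. Mach. Learn. Res.}, 24, 2023.

\bibitem{Tel} M.~Telgarsky. Benefits of depth in neural networks. In \emph{Conference on Learning Theory}, 2016.

\bibitem{YL} Yahong Yang and Y.~Lu. Near-optimal deep neural network approximation for Korobov functions with respect to $L^p$ and $H^1$ norms. \emph{Neural Networks}, 180:106702, 2024.

\bibitem{Yang} Yunfei Yang. On the optimal approximation of Sobolev and Besov functions using deep ReLU neural networks. arXiv:2409.00901, 2024.

\bibitem{YF} Yunfei Yang and J.~Fan. Approximation and learning of anisotropic and mixed smooth functions by deep ReLU neural networks. arXiv:2605.31152, 2026.

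\bibitem{Yar17} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94:103--114, 2017.

\bibitem{Yar18} D.~Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. In \emph{Conference on Learning Theory}, 2018.

\bibitem{Yoshiki} T.~Yoshiki. Bounds on Walsh coefficients by dyadic difference and a new Koksma--Hlawka type inequality for quasi-Monte Carlo integration. arXiv:1504.03175, 2015.
\end{thebibliography}

\end{document}
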